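\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\begin{document}

\title{Random Bernstein polynomials and confidence bands of optimal length for the derivatives of a distribution function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct nonasymptotic confidence bands for the derivatives $F^{(k)}$, $k\geq 1$, of a distribution function on $[0,1]$, using random Bernstein polynomials whose degree is selected from the data at each point. Suppose that the Bernstein approximation error of degree $m$ is at most $Cm^{-\beta/2}$. The band of Adell, Alcal\'a and Sang\"uesa then has length of order $n^{-\beta/(2\beta+4k)}$. Ours has order $n^{-\beta/(2\beta+4k-2)}$ at the endpoints and $(\log n/n)^{\beta/(2\beta+2k-1)}$ in the interior. We determine the whole transition between these orders and prove that it is optimal near every point. Outside the innermost boundary layer, we also find the exact minimax constant, and approach it as closely as we wish with bands that are valid for every sample size. For densities and $\beta=(1+\sqrt2)/2$, the ordinary Bernstein estimator already attains this constant.
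\end{abstract}

\section{Introduction}

Let $Y_n$ be the empirical distribution function of a sample of size $n$ from a distribution function $F$ concentrated on $[0,1]$. Applying the Bernstein operator $B_m$ to $Y_n$ and differentiating $k$ times, one obtains a polynomial estimator $B_m^{(k)}(Y_n;x)$ of $F^{(k)}(x)$. The idea goes back to Vitale \cite{vi}. Its asymptotic theory, including results on the maximal deviation, was developed by Stadtm\"uller \cite{st}, Gawronski \cite{gaw}, Babu et al.\ \cite{ba} and Ouimet \cite{ou}.

Adell et al.\ \cite[Theorem 4.1]{aas} derived a nonasymptotic band from the Dvoretzky--Kiefer--Wolfowitz inequality. If $F\in C^k[0,1]$ and $l=2^k(m)_k\sqrt{2\log(2/\alpha)}$, where $(m)_k$ is the falling factorial, then
\begin{equation}\label{old}
P\left(\|B_m^{(k)}Y_n-F^{(k)}\|>l/\sqrt n\right)\leq\alpha,
\end{equation}
provided that $\|B_m^{(k)}F-F^{(k)}\|\leq l/(2\sqrt n)$. For $k=0$, the resulting order $n^{-1/2}$ cannot be improved, so we take $k\geq1$. Rates follow from (\ref{old}) under the condition
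\begin{equation}\label{class}
\|B_m^{(k)}F-F^{(k)}\|\leq Cm^{-\beta/2},\quad m>k,
\end{equation}
where $C>0$ and $0<\beta\leq2$. For $k=1$, this is the hypothesis used after Corollary 4.3 in \cite{aas}. We denote by $\F$ the class of distribution functions in $C^k[0,1]$, with $F(0)=0$ and $F(1)=1$, that satisfy (\ref{class}). On $\F$, the band (\ref{old}) has length of order $n^{-\beta/(2\beta+4k)}$. The same authors \cite{aas2} later obtained the order $n^{-\beta/(2\beta+2k)}$ on the real line with Steklov operators, assuming that the second modulus of continuity satisfies $\omega_2(F^{(k)};t)=O(t^\beta)$.

More is known for H\"older classes. Gin\'e and Nickl \cite{gn} and Patschkowski and Rohde \cite{pr} gave adaptive asymptotic bands for densities. Kerkyacharian et al.\ \cite{knp} gave nonasymptotic bands of minimax order for densities on compact homogeneous manifolds. Exact asymptotic constants for estimation in the supremum norm are due to Korostelev \cite{ko} in regression, Donoho \cite{do} in white noise, and Korostelev and Nussbaum \cite{kn} for densities. In Gaussian regression, Ga\"iffas \cite{ga} obtained an exact constant depending on the location, together with a band valid for large $n$.

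These results do not tell us how short a band can be on $\F$. Condition (\ref{class}) is of Ditzian--Totik type and allows $F^{(k)}$ to be rougher near the endpoints. For $k=1$, for example, the density proportional to $x^{\beta/2}$ satisfies it for some $C$. As a result, both the power of $n$ and the logarithmic factor in the optimal length depend on the location.

To state the answer, let $\sigma^2(x)=x(1-x)$ and $\nu=2\beta+2k-1$, and set
\begin{equation}\label{defN}
\sigma_n^2(x)=\sigma^2(x)+n^{-1/(\beta+2k-1)},\qquad N_n(x)=n\,\sigma_n(x)^{2\beta+4k-2}.
\end{equation}
The quantity $N_n(x)$ acts as a local sample size. It equals $1$ at the endpoints and has order $n$ in the interior. We construct a band with level $1-\alpha$ on $\F$, for every $n\geq 2$, whose half-length at each $x\in[0,1]$ is at most a constant times
\begin{equation}\label{defw}
w_n(x)=\left(\frac{1+\log N_n(x)}{n\,\sigma_n(x)^{2k-1}}\right)^{\beta/\nu}.
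\end{equation}
No procedure improves this order near any point (Theorem \ref{thorder}). Moreover, wherever $N_n(x)$ is large and the density $\rho=F^{(1)}$ is bounded away from zero, the minimax half-length is $(\kappa+o(1))e_n(F;x)$, where
\begin{equation}\label{defe}
e_n(F;x)=C\left(\frac{2\rho(x)}{\nu C^2}\right)^{\beta/\nu}w_n(x)
\end{equation}
and $\kappa$ is the value of an extremal problem for the Weierstrass operator (Theorem \ref{thexact}). This holds uniformly, and includes points that tend to $0$ or $1$ as a power of $n$.

Section \ref{sekernel} studies the kernel of $B_m^{(k)}$. Section \ref{sefixed} improves (\ref{old}) for the same estimator and the same degree, without assuming (\ref{class}). Sections \ref{seorder} and \ref{seexact} deal with the optimal order and the optimal constant, and Section \ref{seconcl} lists the conclusions. The results of Sections \ref{sefixed}--\ref{seexact} are proved in Appendix \ref{seapp}.

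\section{Derivatives of Bernstein polynomials}\label{sekernel}

We fix $k\geq1$ and $\alpha\in(0,1)$, and assume that $n\geq2$. The supremum norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the norm of $L^p(\R)$. Positive constants denoted by $c_k$ depend only on $k$. Those denoted by $c$ may also depend on $\beta$, $C$, $\alpha$ and on fixed auxiliary functions, but not on $n$, $m$, $x$ or $F$. Both may change from line to line. We write $a\asymp b$ if $a\leq cb$ and $b\leq ca$, and $a\sim b$ if $a/b\to1$. Let $\eta$ be the standard normal density, $\eta_t(u)=\eta(u/t)/t$, and let $W_tf=\eta_t*f$ be the Weierstrass operator.

Let $\widetilde S_m(x)$ be the number of successes in $m$ Bernoulli trials with success probability $x$, and put $p_{m,j}(x)=\binom mjx^j(1-x)^{m-j}$. Then $B_m(f;x)=\widetilde\E f(\widetilde S_m(x)/m)$. For $G\in C^k[0,1]$, we have (see \cite[Section 3]{aas})
\begin{equation}\label{kant}
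B_m^{(k)}(G;x)=\frac{(m)_k}{m^k}\,\widetilde\E\, G^{(k)}\left(\frac{\widetilde S_{m-k}(x)+\widetilde V_1+\dots+\widetilde V_k}{m}\right),
\end{equation}
where the $\widetilde V_i$ are uniform on $[0,1]$ and all the variables are independent. The argument in (\ref{kant}) differs from $\widetilde S_m(x)/m$ by at most $k/m$. Hence, if $f=G^{(k)}$ belongs to $C_c^\infty(\R)$, then
\begin{equation}\label{ap1}
\|B_m^{(k)}G\|\leq\|f\|,\qquad \|B_m^{(k)}G-B_mf\|\leq\frac{k^2}{m}\left(\|f\|+\|f'\|\right).
\end{equation}
For such $f$ and $x\in[0,1]$, we also have the classical estimates
\begin{equation}\label{ap2}
\|B_mf-f\|\leq\frac{\|\sigma^2f''\|}{m},\qquad
\left|B_m(f;x)-W_{\sigma(x)/\sqrt m}f(x)\right|\leq\frac{\sigma^2(x)\|f'''\|}{m^2}.
\end{equation}
The first one, in which the norms are taken on $[0,1]$, follows from Taylor's formula and the inequality $|t-u|/\sigma^2(u)\leq|t-x|/\sigma^2(x)$ for $u$ between $x$ and $t$. The second one follows by Lindeberg's replacement of the Bernoulli summands by normal ones.

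Define
\[
K_{m,k}(x,z)=m\,p_{m-1,j}^{(k-1)}(x),\quad z\in\left(\frac jm,\frac{j+1}m\right],\quad j=0,\dots,m-1,
\]
and $K_{m,k}(x,z)=0$ for $z\notin(0,1]$. If $G$ is right-continuous and of bounded variation, then
\begin{equation}\label{kernel}
B_m^{(k)}(G;x)=\int K_{m,k}(x,z)\,dG(z),\qquad \partial_xK_{m,k}=K_{m,k+1}.
\end{equation}
The effective bandwidth of this kernel is
\[
d_m(x)=\frac{\sqrt{1+m\sigma^2(x)}}{m}.
\]

\begin{lem}\label{lekernel}
Let $m\geq k$ and $x\in[0,1]$.
\begin{enumerate}[(a)]
\item We have $\|K_{m,k}(x,\cdot)\|\leq c_kd_m(x)^{-k}$ and $\|K_{m,k}(x,\cdot)\|_2^2\leq c_kd_m(x)^{1-2k}$.
\item Let $s=\sigma(x)/\sqrt m$. Along any sequence of pairs $(m,x)$ with $m\sigma^2(x)\to\infty$, the function $u\mapsto s^kK_{m,k}(x,x+su)$ converges to $(-1)^{k-1}\eta^{(k-1)}$ in $L^2(\R)$.
\end{enumerate}
\end{lem}

\begin{proof}
Differentiating the binomial characteristic function $k-1$ times in $x$, we get
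\[
\Phi(\theta):=\sum_jm\,p_{m-1,j}^{(k-1)}(x)e^{ij\theta}=(m)_k(e^{i\theta}-1)^{k-1}(1-x+xe^{i\theta})^{m-k}.
\]
We have $|1-x+xe^{i\theta}|^2=1-4\sigma^2(x)\sin^2(\theta/2)$ and $(m-k)\sigma^2(x)\geq(md_m(x))^2-1-k/4$. Therefore
\begin{equation}\label{phi}
|\Phi(\theta)|\leq c_km^k|\theta|^{k-1}\exp\left(-2(md_m(x)\theta/\pi)^2\right),\quad|\theta|\leq\pi.
\end{equation}
By Fourier inversion and Parseval's identity,
\[
\|K_{m,k}(x,\cdot)\|\leq\frac1{2\pi}\int_{-\pi}^\pi|\Phi|,\qquad \|K_{m,k}(x,\cdot)\|_2^2=\frac1{2\pi m}\int_{-\pi}^\pi|\Phi|^2,
\]
and (a) follows.

In (b), we have $ms\to\infty$. Substituting $\theta=v/(ms)$ and using (\ref{phi}) for domination, we obtain
\[
s^{2k-1}\|K_{m,k}(x,\cdot)\|_2^2\to\frac1{2\pi}\int_\R v^{2k-2}e^{-v^2}dv=\|\eta^{(k-1)}\|_2^2.
\]
Thus the norms converge. Let $g\in C_c^\infty(\R)$, and apply (\ref{kant}) and (\ref{kernel}) with $G'(z)=g((z-x)/s)$. Since $k/m=o(s)$, the central limit theorem gives
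\[
\int s^kK_{m,k}(x,x+su)g(u)\,du\to\int g^{(k-1)}\eta=(-1)^{k-1}\int g\,\eta^{(k-1)}.
\]
Weak convergence and convergence of the norms imply (b).
\end{proof}

\section{Confidence bands for a given degree}\label{sefixed}

Let $I\subseteq[0,1]$ be a closed interval with length $|I|$ and midpoint $y$. Let $H(x,z)$, $x\in I$, $z\in(0,1]$, be a measurable kernel, continuously differentiable in $x$, such that $H$ and $\partial_xH$ are bounded. Put
\[
\xi_0(z)=|H(y,z)|,\qquad \xi_1(z)=\left(\frac{|I|}2\int_I(\partial_xH(x,z))^2dx\right)^{1/2},
\]
and define, for $\ell>0$, the statistic
\begin{equation}\label{defR}
R(H,I,\ell)=\sum_{r=0}^1\left\{\left(\frac{2\ell}n\int\xi_r^2\,dY_n\right)^{1/2}+\frac{3\ell}n\|\xi_r\|\right\}.
\end{equation}

We next divide $[0,1]$ into cells. For each integer $i\geq1$ with $(i-1)^2<m/2$, split the interval $[(i-1)^2/m,\min(i^2/m,1/2)]$ into $q_i=1+\lfloor\log_2i\rfloor$ equal closed intervals. These intervals and their reflections about $1/2$ are the \emph{cells of order $m$ and index $i$}. A point common to two cells is assigned to the left one. To a cell $I$ of index $i$ we attach the critical value
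\[
\ell_I(\alpha)=\log(27\,i\,q_i^3/\alpha).
\]
Critical values depending on the scale or the location were used by D\"umbgen and Spokoiny \cite{ds} and D\"umbgen and Wellner \cite{dw}. Finally, we set
\[
R_{m,\alpha}(x)=R(K_{m,k},I,\ell_I(\alpha)),\quad x\in I.
\]
This is an explicit function of the numbers of observations in the intervals $(j/m,(j+1)/m]$.

\begin{thm}\label{thfixed}
Let $m>k$ and let $F$ be any continuous distribution function concentrated on $[0,1]$. On an event of probability at least $1-\alpha$,
\begin{equation}\label{fix1}
|B_m^{(k)}(Y_n;x)-B_m^{(k)}(F;x)|\leq R_{m,\alpha}(x),\quad x\in[0,1].
\end{equation}
If $F$ has a bounded density $\rho$, then on the same event
\begin{equation}\label{fix2}
R_{m,\alpha}(x)\leq c_k\left(\sqrt{\frac{\|\rho\|\log(2md_m(x)/\alpha)}{n\,d_m(x)^{2k-1}}}+\frac{\log(2md_m(x)/\alpha)}{n\,d_m(x)^k}\right),\quad x\in[0,1].
\end{equation}
\end{thm}

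Since $md_m(x)\geq1$, and $\log(2t/\alpha)\leq2t\log(2/\alpha)$ for $t\geq1$, we obtain the following band of constant length.

\begin{cor}\label{coconst}
Let $F\in C^k[0,1]$ and $m>k$. With probability at least $1-\alpha$,
\[
\|B_m^{(k)}Y_n-F^{(k)}\|\leq\|B_m^{(k)}F-F^{(k)}\|+c_km^k\left(\sqrt{\frac{\|\rho\|\log(2/\alpha)}{mn}}+\frac{\log(2/\alpha)}n\right).
\]
\end{cor}

For $m\leq n$, this divides the order of the random term in (\ref{old}) by $\sqrt m$, under the same hypothesis on $F$. The band then has the order that \cite[Theorem 6.2]{aas} gives for an interval at a single point. On compact subsets of $(0,1)$, the leading term in (\ref{fix2}) has the smaller order $m^{k/2-1/4}\sqrt{\log m/n}$. This suggests letting the degree vary with $x$.

\section{Confidence bands of optimal order}\label{seorder}

From now on, $\beta$ and $C$ are given. Some prior control of the bias is unavoidable in this kind of problem (cf.\ Low \cite{low}). Let $m_*=n^{1/(\beta+2k-1)}$ and, for integers $0\leq j\leq\log^2n$, put
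\begin{equation}\label{grid}
m_j=k+\lceil m_*e^{\sqrt j}\rceil,\qquad\alpha_j=\frac\alpha{(j+1)(j+2)}.
\end{equation}
The half-length and the center of our band are
\begin{equation}\label{band}
L_n(x)=\min_j\left\{R_{m_j,\alpha_j}(x)+Cm_j^{-\beta/2}\right\},\qquad T_n(x)=B^{(k)}_{\widehat m(x)}(Y_n;x),
\end{equation}
where $\widehat m(x)$ is the smallest $m_j$ attaining the minimum. To express local optimality, we use the neighbourhoods
\[
J_n(x)=\{y\in[0,1]:\ |y-x|\leq\sigma_n^2(x)/4\}.
\]

\begin{thm}\label{thorder}
Let $w_n$ be as in (\ref{defw}).
\begin{enumerate}[(a)]
\item For every $n\geq2$ and $F\in\F$,
\[
P_F\left(|T_n(x)-F^{(k)}(x)|\leq L_n(x)\leq c\,w_n(x)\ \text{ for all }x\in[0,1]\right)\geq1-\alpha.
\]
\item For every $\epsilon>0$ there is $\delta=\delta(k,\beta,C,\epsilon)>0$ such that, for every $n\geq2$, every $x\in[0,1]$ and every estimator $T$,
\[
\inf_{F\in\F}P_F\left(|T(y)-F^{(k)}(y)|\leq\delta w_n(y)\ \text{ for all }y\in J_n(x)\right)\leq\epsilon.
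\]
\end{enumerate}
\end{thm}

Apply (b), with $\epsilon<1-\alpha$, to the center of an arbitrary band. It follows that no band satisfies (a) with $\delta$ in place of $c$, even if it is only required to work on a single neighbourhood $J_n(x)$.

The maximum of $w_n$ has the order of $w_n(0)=n^{-\beta/(2\beta+4k-2)}$. This is therefore the optimal order for bands of constant length, and Corollary \ref{coconst} attains it with $m\asymp m_*$. In contrast with H\"older classes, it contains no logarithm.

On compact subsets of $(0,1)$, $w_n$ has order $(\log n/n)^{\beta/(2\beta+2k-1)}$. For distribution functions concentrated on $[0,1]$, the hypothesis of \cite{aas2} implies (\ref{class}) for some $C$, by \cite[Theorem 3.2]{aas} and Marchaud's inequality. On such subsets we thus also improve the order $n^{-\beta/(2\beta+2k)}$ of \cite{aas2}. For $k=1$ and $\beta=2$, the orders in \cite{aas} and \cite{aas2} are $n^{-1/4}$ and $n^{-1/3}$, respectively, while $w_n$ goes from $n^{-1/3}$ at the endpoints to $(\log n/n)^{2/5}$ in the interior.

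\section{Confidence bands with the optimal constant}\label{seexact}

For a bounded continuous function $f$ on $\R$, let $[f]=\sup_{t>0}t^{-\beta}\|W_tf-f\|$. Let $H^{k+2}(\R)$ be the usual $L^2$ Sobolev space, and define
\begin{equation}\label{kappa}
\kappa=\kappa(k,\beta)=\sup\left\{g^{(k-1)}(0):\ g\in H^{k+2}(\R),\ \|g\|_2\leq1,\ [g^{(k-1)}]\leq1\right\}.
\end{equation}
Comparing $g^{(k-1)}(0)$ with $W_tg^{(k-1)}(0)$ and using Schwarz's inequality, we see that
\begin{equation}\label{kappaB}
0<\kappa\leq\kappa_B:=\min_{t>0}\left\{t^\beta+t^{1/2-k}\|\eta^{(k-1)}\|_2\right\}.
\end{equation}
Problem (\ref{kappa}) is of optimal recovery type. The link between such problems and exact constants in the supremum norm is due to Donoho \cite{do}.

To reach $\kappa$, we add local averages of the residuals $B_mY_n-Y_n$ to the estimator. The bias of such averages is controlled directly by (\ref{class}). A \emph{correction} consists of numbers $t_0,\dots,t_p>0$ and functions $\phi_1,\dots,\phi_p\in C_c^\infty(\R)$, where $p\geq0$. We associate with it
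\begin{equation}\label{bpsi}
b=t_0^\beta+\sum_{i=1}^pt_i^\beta\|\phi_i\|_1,\qquad\psi=\eta_{t_0}+\sum_{i=1}^p(W_{t_i}\phi_i-\phi_i).
\end{equation}
Let $I$ be a cell of order $m$ with midpoint $y$, and put $s=\sigma(y)/\sqrt m$ and $m(t)=\lceil m/t^2\rceil$. We call $I$ \emph{admissible} if all the $m(t_i)$ exceed $k$ and all the sets $I+s\operatorname{supp}\phi_i$ lie in $(0,1)$. On an admissible cell, we define the linear operator
\begin{equation}\label{defA}
A_m(G;x)=B_{m(t_0)}(G;x)+\sum_{i=1}^p\int\phi_i(u)\left(B_{m(t_i)}G-G\right)(x+su)\,du,\quad x\in I.
\end{equation}
The number $s$ is constant on $I$. Hence $A_m^{(k)}(G;x)=\int H_{m,k}(x,z)\,dG(z)$, where
\begin{align}
H_{m,k}(x,z)={}&K_{m(t_0),k}(x,z)+\sum_{i=1}^p\int\phi_i(u)K_{m(t_i),k}(x+su,z)\,du\nonumber\\
&-\frac{(-1)^{k-1}}{s^k}\sum_{i=1}^p\phi_i^{(k-1)}\left(\frac{z-x}s\right),\label{defH}
\end{align}
and $\partial_xH_{m,k}=H_{m,k+1}$. By (\ref{class}) and (\ref{defA}),
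\begin{equation}\label{biasA}
|A_m^{(k)}(F;x)-F^{(k)}(x)|\leq bCm^{-\beta/2},\quad x\in I,\quad F\in\F.
\end{equation}

Given $x$, consider the intervals
\begin{equation}\label{cand}
A_{m_j}^{(k)}(Y_n;x)\pm\left(R(H_{m_j,k},I,\ell_I(\alpha_j/2))+bCm_j^{-\beta/2}\right)
\end{equation}
for those $j\leq\log^2n$ such that the cell $I$ of order $m_j$ containing $x$ is admissible. Add to them the interval given by (\ref{band}) with $\alpha/2$ in place of $\alpha$. The \emph{corrected band} $T_n^*(x)\pm L_n^*(x)$ is the shortest of all these intervals. We can now state the main result.

\begin{thm}\label{thexact}
Let $0<\epsilon<\kappa$, and let $N_n$ and $e_n$ be as in (\ref{defN}) and (\ref{defe}).
\begin{enumerate}[(a)]
\item There are a correction, depending only on $k,\beta,\epsilon$, and a number $N_0=N_0(k,\beta,C,\alpha,\epsilon)$ with the following property. For every $n\geq2$ and $F\in\F$, with probability at least $1-\alpha$, we have both
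\[
|T_n^*(x)-F^{(k)}(x)|\leq L_n^*(x)\leq c\,w_n(x)\quad\text{for all }x\in[0,1]
\]
and
\begin{equation}\label{exup}
L_n^*(x)\leq(\kappa+\epsilon)\,e_n(F;x)\quad\text{whenever }N_n(x)\geq N_0\text{ and }\rho(x)\geq\epsilon.
\end{equation}
\item Let $F_0\in\F$, with density $\rho_0$, satisfy
\begin{equation}\label{inner}
\sup_{m>k}m^{\beta/2}\|B_m^{(k)}F_0-F_0^{(k)}\|<C,\qquad\lim_{m\to\infty}m^{\beta/2}\|B_m^{(k)}F_0-F_0^{(k)}\|=0.
\end{equation}
There is a number $N_0$, independent of $n$ and $x$, with the following property. If $N_n(x)\geq N_0$ and $\rho_0(x)\geq\epsilon$, then for every estimator $T$ there is $F\in\F$ with $\|\rho-\rho_0\|\leq\epsilon$ such that
\[
P_F\left(|T(y)-F^{(k)}(y)|\leq(\kappa-\epsilon)\,e_n(F;y)\ \text{ for all }y\in J_n(x)\right)\leq\epsilon.
\]
\end{enumerate}
\end{thm}

The uniform distribution satisfies (\ref{inner}) for all $k$, $\beta$ and $C$, so $\kappa$ is always the exact minimax constant. If $\beta<2$, condition (\ref{inner}) holds for every $F_0\in C^{k+2}[0,1]$ that satisfies (\ref{class}) with a constant smaller than $C$. The requirement $N_n(x)\geq N_0$ only excludes points at distance $O(n^{-1/(\beta+2k-1)})$ from the endpoints.

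Every correction gives a valid band, but the one in (a) is obtained by an existence argument. The next result measures what is lost by using the explicit band (\ref{band}) instead.

\begin{cor}\label{coplain}
Theorem \ref{thexact}(a) holds for the band $T_n\pm L_n$, with $\kappa$ replaced by $\kappa_B$. If $k=1$, then $\kappa_B=(2\beta+1)(8\sqrt\pi\beta^2)^{-\beta/(2\beta+1)}$ and
\begin{equation}\label{ratio}
1\leq\frac{\kappa_B}\kappa\leq(2\beta+1)\left((8\beta^2)^{-\beta}\sup_{z>1}\frac{1-1/z}{(z^2-1)^{\beta/2}}\right)^{1/(2\beta+1)}.
\end{equation}
In particular, for $k=1$, we have $\kappa_B<1.005\,\kappa$ if $\beta=1$, $\kappa_B<1.09\,\kappa$ if $\beta=2$, and $\kappa_B=\kappa$ if $\beta=(1+\sqrt2)/2$.
\end{cor}

\section{Conclusions}\label{seconcl}

\begin{enumerate}[(a)]
\item For $k\geq1$ and $m\leq n$, the order of the random term in (\ref{old}) can be divided by $\sqrt m$ on the whole interval, and by more in the interior. The new radius is computed from the data.
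\item Under (\ref{class}), a local choice of the degree gives a band that is valid for every sample size and has the optimal order $w_n(x)$ near every $x\in[0,1]$.
\item Where $N_n(x)$ is large and $\rho(x)$ is bounded away from zero, the minimax half-length is $(\kappa+o(1))e_n(F;x)$. Requiring coverage for every $n$ therefore costs nothing at first order.
\item The bands of Sections \ref{seorder} and \ref{seexact} use $\beta$ and $C$. We do not claim that they are shorter than (\ref{old}) for small $n$. Where $N_n(x)$ stays bounded, we determine the optimal order but not the constant.
\end{enumerate}

\appendix
\section{Appendix. Proofs}\label{seapp}

Let $\overline R(H,I,\ell)$ be the deterministic quantity obtained from (\ref{defR}) by replacing $Y_n$ by $F$ and the factor $3$ by $4$. The next lemma is an empirical Bernstein inequality, in the spirit of Audibert et al.\ \cite{au} and Maurer and Pontil \cite{mp}.

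\begin{lem}\label{lecell}
With probability at least $1-8e^{-\ell}$,
\[
\sup_{x\in I}\left|\int H(x,z)\,d(Y_n-F)(z)\right|\leq R(H,I,\ell)\leq\overline R(H,I,\ell).
\]
\end{lem}

\begin{proof}
Let $Z_1,\dots,Z_n$ be independent centered random vectors in a separable Hilbert space, with $|Z_i|\leq a$ and $\E|Z_i|^2\leq v$. The Bennett inequality of Pinelis \cite[Theorem 3.4]{pi}, in its usual Bernstein form, states that
\begin{equation}\label{pin}
P\left(\left|\frac1n\sum_{i=1}^nZ_i\right|>\sqrt{\frac{2v\ell}n}+\frac{a\ell}{3n}\right)\leq2e^{-\ell}.
\end{equation}
Put $U(x)=\int H(x,z)\,d(Y_n-F)(z)$. By Schwarz's inequality, $\sup_I|U|\leq U_0+U_1$, where
\[
U_0=|U(y)|,\qquad U_1=\left(\frac{|I|}2\int_IU'(x)^2dx\right)^{1/2}.
\]
Fix $r\in\{0,1\}$, and write $d=\|\xi_r\|$, $v=\int\xi_r^2dF$ and $\widehat v=\int\xi_r^2dY_n$. Applying (\ref{pin}) in $\R$ or in $L^2(I)$, with $a=2d$, we get
\[
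U_r\leq\sqrt{\frac{2v\ell}n}+\frac{2d\ell}{3n}
\]
outside an event of probability at most $2e^{-\ell}$.

The statistic $\widehat v$ is a mean of independent variables with values in $[0,d^2]$ and second moments at most $d^2v$. Hence each of the inequalities
\[
v-\widehat v\leq d\sqrt{\frac{2v\ell}n},\qquad\widehat v-v\leq d\sqrt{\frac{2v\ell}n}+\frac{d^2\ell}{3n}
\]
fails with probability at most $e^{-\ell}$. The first follows from Chernoff's bound and $e^{-t}\leq1-t+t^2/2$, $t\geq0$. The second is Bernstein's inequality. They imply
\[
\sqrt v\leq\sqrt{\widehat v}+d\sqrt{2\ell/n},\qquad\sqrt{\widehat v}\leq\sqrt v+d\sqrt{\ell/(2n)}.
\]
Thus, with probability at least $1-4e^{-\ell}$,
\[
U_r\leq\sqrt{\frac{2\widehat v\ell}n}+\frac{3d\ell}n\leq\sqrt{\frac{2v\ell}n}+\frac{4d\ell}n.
\]
Adding over $r=0,1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thfixed}]
There are at most $2q_i$ cells of index $i$, and $\sum_{i:\,q_i=q}1/i\leq1$ for each $q$. Summing over the cells of order $m$, we get
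\begin{equation}\label{union}
\sum_I8e^{-\ell_I(\alpha)}\leq\frac{16\alpha}{27}\sum_{i\geq1}\frac1{iq_i^2}\leq\frac{16\alpha}{27}\cdot\frac{\pi^2}6<\alpha.
\end{equation}
So the conclusion of Lemma \ref{lecell} holds on all the cells with probability at least $1-\alpha$. By (\ref{kernel}), this proves (\ref{fix1}).

Let $x$ belong to a cell $I$ of index $i$. Then $(i-1)^2/2\leq m\sigma^2(x)\leq i^2$, and therefore
\begin{equation}\label{cell}
\frac i2\leq md_m(x)\leq2i,\qquad|I|\leq\frac{2i}{mq_i}\leq\frac{4d_m(x)}{q_i}.
\end{equation}
In particular, $d_m$ varies by a factor of at most $4$ on $I$, and $\ell_I(\alpha)\leq c_k\log(2md_m(x)/\alpha)$. Lemma \ref{lekernel}(a), applied with $k$ and with $k+1$, gives
\[
\|\xi_r\|\leq c_kd_m(x)^{-k},\qquad\int\xi_r^2\,dF\leq c_k\|\rho\|d_m(x)^{1-2k},\qquad r=0,1.
\]
Inserting these bounds in $\overline R$ yields (\ref{fix2}).
\end{proof}

Both lower bounds use perturbations with independent signs, as in Korostelev \cite{ko} and Korostelev and Nussbaum \cite{kn}. We need the following nonasymptotic form of that argument.

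\begin{lem}\label{lecube}
Let $\rho_0$ be a density and $0<\zeta\leq1/2$. Let $g_1,\dots,g_M$ have disjoint supports and satisfy
\[
\int g_i=0,\qquad|g_i|\leq\zeta\rho_0,\qquad n\int g_i^2/\rho_0\leq D.
\]
For $\theta\in\{-1,1\}^M$, let $P_\theta$ be the law of a sample of size $n$ from the density $\rho_0+\sum_i\theta_ig_i$. Then every estimator $\widehat\theta$ satisfies
\[
\min_\theta P_\theta(\widehat\theta=\theta)\leq2\exp\left(-\frac M2\,e^{-(1/2+\zeta)D-2\sqrt D}\right).
\]
\end{lem}

\begin{proof}
Take a sample whose size is Poisson with mean $n$. This size is at least $n$ with probability at least $1/2$, and in that case we can apply $\widehat\theta$ to the first $n$ observations. It suffices, therefore, to prove the bound without the leading factor $2$ in the Poisson model.

Let $v_i=g_i/\rho_0$, with $0/0=0$, and let $\E$ refer to the Poisson model with density $\rho_0$. The likelihood ratio of $\theta$ is $\prod_iL_i(\theta_i)$, where $L_i(\pm1)=\prod_r(1\pm v_i(X_r))$ and the $X_r$ are the observations. These variables have mean $1$, and the pairs corresponding to different $i$ are independent. The probability of success, averaged over $\theta$, is thus at most
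\begin{equation}\label{bayes}
\prod_{i=1}^M\frac12\,\E\max(L_i(1),L_i(-1))=\prod_{i=1}^M\left(1-\frac12\,\E\min(L_i(1),L_i(-1))\right).
\end{equation}
By Jensen's inequality,
\[
\log\E\min(L_i(1),L_i(-1))\geq\frac n2\int\log(1-v_i^2)\rho_0-\E\Big|\sum_r\operatorname{artanh}v_i(X_r)\Big|.
\]
For $|v|\leq\zeta$, we have
\[
-\tfrac12\log(1-v^2)\leq\left(\tfrac12+\tfrac\zeta3\right)v^2,\qquad|\operatorname{artanh}v-v|\leq\tfrac49\zeta v^2,\qquad|\operatorname{artanh}v|\leq2|v|.
\]
Since $\int v_i\rho_0=0$, the Poisson sum above has mean at most $4\zeta D/9$ in absolute value, and its variance is at most $4D$. The logarithm is therefore at least $-(1/2+\zeta)D-2\sqrt D$. The result follows from (\ref{bayes}).
\end{proof}

We record two facts used in the remaining proofs. First, the densities of the members of $\F$ are uniformly bounded and equicontinuous. Indeed, $\|B_m^{(l)}F\|\leq(2m)^l$ for every $l$, so (\ref{class}) gives $\|F^{(k)}\|\leq C+(2k+2)^k$ and
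\[
|F^{(k)}(x)-F^{(k)}(y)|\leq2Cm^{-\beta/2}+(2m)^{k+1}|x-y|,\quad m>k.
\]
This settles the case $k=1$. For $k\geq2$, use the interpolation inequality $\|F^{(l)}\|\leq c_k(\|F\|+\|F^{(k)}\|)$ with $l=1,2$.

Second, given $n$ and $x$, write $N=N_n(x)\geq1$ and $\sigma_n=\sigma_n(x)$, and set
\[
\Lambda=1+\log N,\qquad h=(\Lambda/N)^{1/\nu}\leq1,\qquad\mu=(h\sigma_n)^{-2},\qquad s_0=h\sigma_n^2.
\]
Here $\mu$ and $s_0$ are the ideal degree and bandwidth at $x$. Direct computation gives
\begin{equation}\label{scales}
w_n(x)=\mu^{-\beta/2},\qquad n\,w_n(x)^2s_0^{2k-1}=\Lambda,\qquad\frac\mu{m_*}=N^\gamma\Lambda^{-2/\nu},
\end{equation}
where $\gamma=2/\nu-1/(\beta+2k-1)$. Since $0<\gamma<1/(\beta+2k-1)$, we have
\begin{equation}\label{range}
N^\gamma\leq m_*\sigma_n^2\leq1+n/4\leq n.
\end{equation}
Note also that $\sigma_n^2\leq5/4$, so that $s_0\leq c$ and $w_n(x)\leq ch^\beta$.

\begin{proof}[Proof of Theorem \ref{thorder}]
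(a) Since $\sum_j\alpha_j\leq\alpha$, the conclusions of Theorem \ref{thfixed} hold for all the pairs $(m_j,\alpha_j)$ with probability at least $1-\alpha$. On this event, the band covers $F^{(k)}$, by (\ref{class}).

Fix $x$ and let $j=\lfloor\log^2\max(1,\mu/m_*)\rfloor$. By (\ref{scales}) and (\ref{range}), we have $j\leq\log^2n$ and $j\leq\Lambda^2$. As $\mu/m_*$ is bounded below, $m:=m_j\asymp\mu$. We claim that
\[
d_m(x)^2=\frac{\sigma^2(x)+1/m}m\geq c\,\frac{\sigma_n^2}\mu=c\,s_0^2.
\]
This is clear if $\sigma^2(x)\geq1/m_*$. Otherwise $N\leq c$, so $m\asymp m_*$, and the claim holds again. Furthermore, $md_m(x)\leq c/h\leq cN^{1/\nu}$, whence $\log(2md_m(x)/\alpha_j)\leq c\Lambda$. From (\ref{fix2}) and (\ref{scales}), we conclude that
\[
L_n(x)\leq c\left(w_n(x)+s_0^{k-1}w_n(x)^2\right)+Cm^{-\beta/2}\leq c\,w_n(x).
\]

(b) Fix $g\in C_c^\infty(-1/2,1/2)$ with $\int g=0$ and $g^{(k-1)}(0)=1$. Choose $M_0\geq1$ with $2\exp(-M_0/(2e^2))\leq\epsilon$, and put $M=\lceil M_0/h\rceil$. The set $J_n(x)$ contains an interval of length $\sigma_n^2/4$. Split it into $M$ intervals of length $s=\sigma_n^2/(4M)\leq s_0$, with midpoints $x_i$. Let $a=\delta_1w_n(x)$, with $\delta_1>0$ to be chosen, and define
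\begin{equation}\label{bumps}
g_i(z)=a\,s^{k-1}g\left(\frac{z-x_i}s\right),\qquad G(y)=\int_0^y\sum_{i=1}^M\theta_ig_i(z)\,dz,\qquad f=G^{(k)}.
\end{equation}
Since $\sigma^2\leq5\sigma_n^2/4$ on $J_n(x)$, we have $\|f\|\leq ca$ and
\[
\|f\|+\|f'\|+\|\sigma^2f''\|\leq c\,aM^2/\sigma_n^2\leq c\,aM_0^2\mu.
\]
By (\ref{ap1}) and (\ref{ap2}), it follows that
\[
\|B_m^{(k)}G-f\|\leq c\,a\min(1,M_0^2\mu/m)\leq c\,\delta_1M_0^\beta m^{-\beta/2},\quad m>k.
\]
Moreover, $\|g_i\|\leq c\delta_1$, and $n\int g_i^2\leq c\delta_1^2\Lambda$ by (\ref{scales}). Recall that $B_m$ preserves affine functions. We can thus choose $\delta_1=\delta_1(k,\beta,C,\epsilon)$ so that $F_\theta(y)=y+G(y)$ belongs to $\F$ for all $\theta$, and Lemma \ref{lecube} applies with $\rho_0=1$, $\zeta=1/2$ and $D=\Lambda/(4\nu)$.

We have $D+2\sqrt D\leq2D+1$ and $1/h\geq e^{\Lambda/(2\nu)-1}=e^{2D-1}$. The bound in Lemma \ref{lecube} is therefore at most $2\exp(-M_0/(2e^2))\leq\epsilon$.

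Finally, $\sigma_n^2(y)/\sigma_n^2(x)\in[3/4,5/4]$ for $y\in J_n(x)$, so $w_n(x_i)\leq c\,w_n(x)$. Hence $\delta w_n(x_i)<a$ if $\delta$ is a small enough multiple of $\delta_1$. The two possible values of $F_\theta^{(k)}(x_i)$ differ by $2a$. Let $\widehat\theta_i$ select the one nearer to $T(x_i)$. The event in (b), for $F=F_\theta$, then implies $\widehat\theta=\theta$. This proves (b).
\end{proof}

For Theorem \ref{thexact}, we need two more lemmas.

\begin{lem}\label{ledual}
For every $\epsilon>0$, there is a correction with $b+\|\psi^{(k-1)}\|_2<\kappa+\epsilon$.
\end{lem}

\begin{proof}
Choose $t_0$ with $t_0^\beta<\epsilon$. For $v\in L^2(\R)$, define
\[
Q(v)=\inf\left\{\sum_{i=1}^pt_i^\beta\|\phi_i\|_1+\Big\|v+\sum_{i=1}^p(W_{t_i}\phi_i-\phi_i)^{(k-1)}\Big\|_2\right\},
\]
the infimum being over all $p\geq0$, $t_i>0$ and $\phi_i\in C_c^\infty(\R)$. It is enough to show that $Q(\eta_{t_0}^{(k-1)})\leq\kappa$.

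The functional $Q$ is a seminorm, and $Q\leq\|\cdot\|_2$. By the Hahn--Banach and Riesz theorems, there is $f\in L^2(\R)$ such that $|\langle f,v\rangle|\leq Q(v)$ for all $v$, with equality at $v=\eta_{t_0}^{(k-1)}$. In particular, $\|f\|_2\leq1$ and
\begin{equation}\label{dual}
|\langle f,(W_t\phi-\phi)^{(k-1)}\rangle|\leq t^\beta\|\phi\|_1,\quad t>0,
\end{equation}
for $\phi\in C_c^\infty(\R)$. By density, (\ref{dual}) holds for every Schwartz function $\phi$.

Let $g=W_{t_0}f$. Then $g\in H^{k+2}(\R)$ and $\|g\|_2\leq1$. Taking $\phi=\eta_{t_0}(\cdot-y)$ in (\ref{dual}) gives $|W_tg^{(k-1)}(y)-g^{(k-1)}(y)|\leq t^\beta$ for every $y$. Hence both $g$ and $-g$ satisfy the constraints in (\ref{kappa}), and $Q(\eta_{t_0}^{(k-1)})=|g^{(k-1)}(0)|\leq\kappa$.
\end{proof}

From here on, limits are taken as $N=N_n(x)\to\infty$, along arbitrary sequences of triples $(n,x,F)$ with $F\in\F$ and $\rho(x)\geq\epsilon$. They are therefore uniform in these three variables. Implied constants may depend on $\epsilon$ and on the parameters that have been fixed. We have
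\[
h\to0,\qquad\log(1/h)\sim\Lambda/\nu,\qquad\sigma_n\sim\sigma(x).
\]
The number $\tau=(2\rho(x)/(\nu C^2))^{1/\nu}$ is bounded away from $0$ and $\infty$. Put $\mu_1=\mu/\tau^2$, $s_1=\tau s_0$ and $e_n=e_n(F;x)$. Then $e_n\to0$ and, by (\ref{scales}),
\begin{equation}\label{scales1}
e_n=C\mu_1^{-\beta/2},\qquad n\,e_n^2s_1^{2k-1}=\frac{2\rho(x)\Lambda}\nu,\qquad\mu_1s_1^2=\sigma_n^2,\qquad\mu_1s_1=\frac1{\tau h}.
\end{equation}

\begin{lem}\label{lelength}
Fix a correction and $t>0$. For large $N$, there is $j\leq\log^2n$ such that the cell $I$ of order $m=m_j$ containing $x$ is admissible and
\[
\overline R(H_{m,k},I,\ell_I(\alpha_j/2))+bCm^{-\beta/2}\leq\left(bt^\beta+t^{1/2-k}\|\psi^{(k-1)}\|_2+o(1)\right)e_n.
\]
\end{lem}

\begin{proof}
By (\ref{scales}) and (\ref{range}), the ratio $\mu_1/(t^2m_*)$ tends to infinity and is $o(n)$. Take $j=\lfloor\log^2(\mu_1/(t^2m_*))\rfloor$. Then $j\leq\log^2n$ eventually, $j=O(\Lambda^2)$, and $m\sim\mu_1/t^2$, because $\sqrt{j+1}-\sqrt j\to0$. In particular,
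\begin{equation}\label{len0}
bCm^{-\beta/2}\sim bt^\beta e_n.
\end{equation}

Let $i$ be the index of $I$, $y$ its midpoint, and $s=\sigma(y)/\sqrt m$. Since $m\sigma^2(x)\sim(t\tau h)^{-2}\to\infty$, we see from (\ref{cell}) that
\[
i\asymp1/h,\qquad|I|=o(d_m(x)),\qquad d_m(x)\sim\sigma(x)/\sqrt m=o(\sigma^2(x)).
\]
Consequently, $\sigma(x')\sim\sigma(x)$ uniformly for $x'$ at distance $O(d_m(x))$ from $x$. It follows that $I$ is eventually admissible and
\begin{equation}\label{len1}
s\sim ts_1,\qquad|I|=o(s),\qquad\ell:=\ell_I(\alpha_j/2)\sim\Lambda/\nu.
\end{equation}

All the Bernstein kernels in (\ref{defH}) have effective bandwidth of order $s$. By Lemma \ref{lekernel}(a) and Minkowski's inequality, uniformly for $x'\in I$ and $l=k,k+1$,
\[
\|H_{m,l}(x',\cdot)\|=O(s^{-l}),\qquad\|H_{m,l}(x',\cdot)\|_2^2=O(s^{1-2l}).
\]
Since $|I|=o(s)$, this gives
\begin{equation}\label{len2}
\|\xi_0\|+\|\xi_1\|=O(s^{-k}),\qquad\int\xi_1^2\,dF=o(s^{1-2k}).
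\end{equation}

Next, let $0\leq r\leq p$. Uniformly for bounded $u$, we have $\sigma(y+su)/\sqrt{m(t_r)}\sim t_rs$. By Lemma \ref{lekernel}(b) and the continuity of dilations in $L^2(\R)$,
\[
s^kK_{m(t_r),k}(y+su,y+sv)\to(-1)^{k-1}\eta_{t_r}^{(k-1)}(v-u)\quad\text{in }L^2(dv),
\]
again uniformly for bounded $u$. By (\ref{bpsi}), (\ref{defH}) and Minkowski's inequality, $s^kH_{m,k}(y,y+sv)$ converges to $(-1)^{k-1}\psi^{(k-1)}(v)$ in $L^2(dv)$. The densities are uniformly bounded and equicontinuous, and $s\to0$, so
\begin{equation}\label{len3}
\int\xi_0^2\,dF=s^{1-2k}\left(\rho(x)\|\psi^{(k-1)}\|_2^2+o(1)\right).
\end{equation}

Finally, (\ref{scales1}) and (\ref{len1}) give
\[
\frac{2\ell\rho(x)}{ns^{2k-1}}\sim t^{1-2k}e_n^2,\qquad\frac\ell{ns^k}=O(s^{k-1}e_n^2)=o(e_n).
\]
Together with (\ref{len0}), (\ref{len2}) and (\ref{len3}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thexact}]
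(a) Take the correction given by Lemma \ref{ledual} for $\epsilon/2$. By (\ref{union}), outside an event of probability at most $\sum_j\alpha_j/2\leq\alpha/2$, the conclusion of Lemma \ref{lecell} holds for $H_{m_j,k}$ on every admissible cell of order $m_j$, for every $j$. By (\ref{biasA}), all the intervals (\ref{cand}) then contain $F^{(k)}(x)$. Intersect this event with the one in Theorem \ref{thorder}(a) for $\alpha/2$. This gives the first assertion. Inequality (\ref{exup}) follows from $R\leq\overline R$ and Lemma \ref{lelength} with $t=1$.

(b) We have $[f]\leq2\|f\|+\|f''\|/2$, so the three functionals in (\ref{kappa}) are continuous on $H^{k+2}(\R)$. The functions in $C_c^\infty(\R)$ with zero integral are dense in that space. Indeed, the integral can be removed by subtracting a multiple of $\chi(\cdot/L)/L$, where $\chi\in C_c^\infty(\R)$ has integral $1$ and $L$ is large. We can therefore fix $g\in C_c^\infty(\R)$ with
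\[
\int g=0,\qquad\|g\|_2<1,\qquad[g^{(k-1)}]<1,\qquad g^{(k-1)}(0)>\kappa-\epsilon.
\]
We use the notation (\ref{scales1}) for $F_0$. Define $g_i$, $G$ and $f$ by (\ref{bumps}), now with
\[
a=e_n(F_0;x),\qquad s=s_1,\qquad M=\lfloor1/(h\Lambda^2)\rfloor,\qquad x_i=x+is\Lambda,
\]
and let $F_\theta=F_0+G$. For large $N$, the supports of the $g_i$ are disjoint and lie at distance $O(\sigma_n^2/\Lambda)=o(\sigma^2(x))$ from $x$. In particular, they are contained in $J_n(x)$. Also $\|g_i\|\to0$. Hence $F_\theta$ is a distribution function, its density differs from $\rho_0$ by $o(1)$ uniformly, and
\begin{equation}\label{same}
e_n(F_\theta;x_i)\sim a,\quad\text{uniformly in }\theta\text{ and }i.
\end{equation}

We check that $F_\theta\in\F$. Fix a small $\delta>0$. If $m\leq\delta\mu_1$, then (\ref{ap1}) gives
\[
m^{\beta/2}\|B_m^{(k)}G-f\|\leq2m^{\beta/2}\|f\|\leq2C\delta^{\beta/2}\|g^{(k-1)}\|.
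\]
By the first condition in (\ref{inner}), we can choose $\delta$ so that $F_\theta$ satisfies (\ref{class}) for these $m$.

Now let $m>\delta\mu_1$ and $y\in[0,1]$. The following estimates are uniform in $m$, $y$ and $\theta$. By (\ref{ap1}) and (\ref{scales1}),
\begin{equation}\label{low1}
\|B_m^{(k)}G-B_mf\|=O\left(\frac a{ms}\right)=O\left(h\,\frac{a\mu_1}m\right).
\end{equation}
At most one index $i$ satisfies $|y-x_i|<s\Lambda/2$. Let $f_1=\theta_ig_i^{(k-1)}$ if there is such an index, and $f_1=0$ otherwise. Put $f_2=f-f_1$.

The distance $r$ from $y$ to the support of $f_2$ is at least $s\Lambda/3$, and $\sigma^2(y)\leq r+2\sigma_n^2$. Since $f_2(y)=0$, Chebyshev's inequality yields
\begin{equation}\label{low2}
|B_m(f_2;y)-f_2(y)|\leq\|f_2\|\,\frac{r+2\sigma_n^2}{mr^2}=O\left(\frac1\Lambda\,\frac{a\mu_1}m\right).
\end{equation}
If $f_1\neq0$, then $\sigma(y)\sim\sigma_n$ and $[f_1]=as^{-\beta}[g^{(k-1)}]=C\sigma_n^{-\beta}[g^{(k-1)}]$. The second inequality in (\ref{ap2}) gives
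\begin{align}
|B_m(f_1;y)-f_1(y)|&\leq[f_1]\left(\frac{\sigma(y)}{\sqrt m}\right)^\beta+O\left(\frac{a\sigma_n^2}{m^2s^3}\right)\nonumber\\
&=\left([g^{(k-1)}]+o(1)\right)Cm^{-\beta/2}+O\left(h\,\frac{a\mu_1^2}{m^2}\right).\label{low3}
\end{align}
In the present range, $\mu_1/m<1/\delta$ and $a\mu_1/m\leq\delta^{\beta/2-1}Cm^{-\beta/2}$, because $\beta\leq2$. Adding (\ref{low1})--(\ref{low3}), we obtain
\[
m^{\beta/2}\|B_m^{(k)}G-f\|\leq C[g^{(k-1)}]+o(1).
\]
Since $\delta\mu_1\to\infty$, the corresponding quantity for $F_0$ is $o(1)$, by the second condition in (\ref{inner}). As $[g^{(k-1)}]<1$, every $F_\theta$ belongs to $\F$ for large $N$.

By (\ref{scales1}) and the uniform continuity of $\rho_0$, Lemma \ref{lecube} applies with
\[
\zeta=o(1),\qquad D=\left(2\|g\|_2^2+o(1)\right)\frac\Lambda\nu,\qquad\log M\sim\frac\Lambda\nu.
\]
Since $\|g\|_2<1$, the bound in that lemma tends to $0$. The two possible values of $F_\theta^{(k)}(x_i)$ differ by $2ag^{(k-1)}(0)$. By (\ref{same}), half of this gap eventually exceeds $(\kappa-\epsilon)e_n(F_\theta;x_i)$. Let $\widehat\theta_i$ select the value nearer to $T(x_i)$. The event in (b), for $F=F_\theta$, then implies $\widehat\theta=\theta$, and the result follows.
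\end{proof}

\begin{proof}[Proof of Corollary \ref{coplain}]
For the correction with $p=0$ and $t_0=1$, we have $H_{m,k}=K_{m,k}$, $b=1$ and $\psi=\eta$. On the event used in the proof of Theorem \ref{thorder}(a), we have $R\leq\overline R$ on every cell. Since $\overline R$ increases with $\ell$, the first assertion follows from Lemma \ref{lelength}, with $t$ attaining the minimum in (\ref{kappaB}).

Let $k=1$. The value of $\kappa_B$ follows from $\|\eta\|_2^2=1/(2\sqrt\pi)$. Take $g(u)=e^{-u^2/2}$, so that $\|g\|_2^2=\sqrt\pi$. The Fourier transform of $g-W_tg$ is nonnegative, and hence
\[
\|g-W_tg\|=g(0)-W_tg(0)=1-(1+t^2)^{-1/2}.
\]
With $z=\sqrt{1+t^2}$, this shows that $[g]$ is the supremum in (\ref{ratio}). Choose $A,B>0$ so that $Ag(\cdot/B)$ satisfies both constraints in (\ref{kappa}) with equality. Then
\[
\kappa\geq A=\left(\pi^{\beta/2}[g]\right)^{-1/(2\beta+1)},
\]
which proves (\ref{ratio}).

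The logarithmic derivative of $(1-1/z)(z^2-1)^{-\beta/2}$ has the sign of $1+z-\beta z^2$. For $\beta=2$, we get $[g]=1/2$, and the bound in (\ref{ratio}) is $5\cdot2^{-11/5}<1.09$. For $\beta=1$, the maximum is at $z=(1+\sqrt5)/2$, so $[g]=z^{-5/2}$ and the bound is $\frac32z^{-5/6}<1.005$. For $\beta=(1+\sqrt2)/2$, the maximum is at $z=\sqrt2$. In this case $[g]=1/(2\beta+1)$ and $8\beta^2=(2\beta+1)^2$, so the bound equals $1$.
\end{proof}

\end{document}
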